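\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}

\title{Over-Relaxation Stabilizes Deep Minimax Q-learning:\\ The Exact Range of the SOR Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep successive over-relaxation (SOR) minimax Q-learning for two-player zero-sum games, and determine the relaxation parameters $w$ for which it can be made to converge. Suppose that the state repeats with probability $p$ and otherwise moves according to a bounded density, and that each available joint action is sampled with probability at least $\mu_0$. Let $\gamma$ be the discount factor and $w^*=1/(1-\gamma p)$. For infinitely wide networks, the range of stability is the window
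\[
|w-w^*|/(w+w^*)<\sqrt{\mu_0}.
\]
Inside it, we prove a finite-time bound for every such game and every universal tangent kernel. The target network is updated at a rate that does not depend on the desired accuracy, and no projection, regularization or Bellman completeness is needed. Strictly outside it, the algorithm diverges on one fixed game for every step size, batch size, target period and target averaging rate. In particular, when $\gamma p>2\sqrt{\mu_0}/(1+\sqrt{\mu_0})$, no choice of these parameters stabilizes ordinary deep Q-learning on that game, while over-relaxation does.
\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning $\cdot$ Two-Player Zero-Sum Game $\cdot$ Successive Over-Relaxation

\section{Introduction}
In a two-player zero-sum Markov game, two agents with opposite objectives control a common state \cite{shapley}. Markov Decision Processes (MDPs) are the case in which one agent has no choices. Minimax Q-learning \cite{littman} solves such games from sampled transitions. When the state space is large, its table is replaced by a neural network, which is trained against a slowly updated copy called the target network \cite{mnih}.

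Successive Over-Relaxation (SOR) mixes the usual target with the value of the current state, using weights $w$ and $1-w$. If every state repeats with probability at least $p$, then any $1\le w\le w^*=1/(1-\gamma p)$ gives the contraction factor $1-w(1-\gamma)$ in place of $\gamma$, and the tabular algorithm converges \cite{kamanchi,diddigi}. Gautam, Mandal and Bhatnagar \cite{gautam} combined SOR with deep networks in the algorithm D-SOR-MQL. They observed that moderate over-relaxation helps and that larger values behave inconsistently. They left the analysis with networks open.

In this paper we carry out that analysis in the infinite-width limit. It shows that $w$ decides whether the algorithm can be stabilized at all. The SOR operator is the sum of a smoothing term and a local term whose coefficient is $1-w/w^*$. A slow target network controls the smoothing term. It cannot control the local term, because some directions in function space are always learned more slowly than the target is refreshed. Over-relaxation shrinks exactly this term. Our contributions are as follows.
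\begin{enumerate}
\item We prove finite-time convergence for every $w\ge1$ in the window
\begin{equation}\label{window}
\frac{1-\sqrt{\mu_0}}{1+\sqrt{\mu_0}}<\frac{w}{w^*}<\frac{1+\sqrt{\mu_0}}{1-\sqrt{\mu_0}},
\end{equation}
where $\mu_0$ is a lower bound on the sampling probabilities of the joint actions (Theorem \ref{thm:conv}). The discount factor is arbitrary.
\item We prove that both ends of the window are sharp. Beyond either end, the stochastic algorithm diverges on one fixed game, however its other parameters are set (Theorem \ref{thm:div}).
\item The lower end can exceed $1$. Over-relaxation is then necessary, and the deep algorithm fails on part of the interval $[1,w^*]$ on which the tabular algorithm converges.
\item The upper end always exceeds $w^*$. With averaged targets, over-relaxation is therefore admissible in games without self-loops. For example, $p=0$ and $\mu_0=1/25$ allow $1\le w<3/2$ for every $\gamma$.
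\end{enumerate}

\section{Related Works}
The closest work is \cite{gautam}, whose update we study. Its finite-time bound concerns a linear recursion in which the term $\psi\psi^\top\theta$ is replaced by $\theta$ and the mean map is assumed to be a contraction. It does not cover networks or target updates. SOR Q-learning is due to \cite{kamanchi}, its extension to games to \cite{diddigi}, and a deep single-agent version to \cite{john}. We know of no earlier result that identifies the stable values of $w$ under function approximation, or that shows $w>1$ to be necessary.

For $w=1$, the analyses of neural Q-learning in \cite{cai,xugu,ke} project the parameters and rely on a condition of the type introduced in \cite{melo}, which requires the sampling policy to dominate the greedy policies relative to $\gamma$. Games are included in \cite{ke}. The analysis of Minimax-DQN in \cite{fan} instead solves every regression exactly and assumes that Bellman backups lie in a given smoothness class. Theorem \ref{thm:conv} uses none of these assumptions. It uses a bounded transition density and independent samples.

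Target networks are known to stabilize linear methods under projection and regularization \cite{zhang}, or under further conditions on the features and data \cite{fellows,lee}. For finite MDPs with full coverage, a long target period suffices if the model is over-parameterized \cite{che}. The period in \cite{che} grows as the smallest Gram eigenvalue decreases. Theorem \ref{thm:div} shows that on an infinite state space no period need exist, and Theorem \ref{thm:conv} shows that SOR restores one.

Several of our tools are borrowed. The upper bound combines sector and small-gain arguments \cite{zames} with the treatment of compact perturbations in Galerkin methods \cite{schatz}. Lemma \ref{lem:ideal} uses the averaging identity behind advantage learning and mirror descent value iteration; see \cite{kozuno}. The lower bound builds on the classical off-policy counterexamples \cite{baird,farias}, the flat limit of smooth kernels \cite{driscoll}, and the view of a target network as a preconditioner \cite{wu}.

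\section{Background}
A game is a tuple $(\mathcal S,\mathcal A,\mathcal O,\mathcal P,\mathrm R,\gamma)$, where $\mathcal S$ is a standard Borel space, $\mathcal A$ and $\mathcal O$ are finite, $|\mathrm R|\le1$ and $\gamma\in(0,1)$. In state $s$, the players choose from nonempty sets $\mathcal A(s)\subseteq\mathcal A$ and $\mathcal O(s)\subseteq\mathcal O$. We write $z=(s,a,o)$ for an available triple. All objects are measurable. Let
\[
(\val Q)(s)=\max_{\pi\in\Delta(\mathcal A(s))}\ \min_{o\in\mathcal O(s)}\ \sum_a\pi(a)Q(s,a,o),
\]
and let $\mathcal K(Q)$ be a maximizing policy. A function of the state is also regarded as a function of $z$. For such a function $f$,
\begin{equation}\label{valprop}
\val(Q+f)=\val Q+f,\qquad \min_{a,o}(Q-Q')\le\val Q-\val Q'\le\max_{a,o}(Q-Q').
\end{equation}
The value of the game is the bounded solution of $V^*=\val(\mathrm R+\gamma\mathcal PV^*)$. For $w\ge1$, define
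\[
\cT_wQ=w(\mathrm R+\gamma\mathcal P\val Q)+(1-w)\val Q,\qquad
Q^*=w(\mathrm R+\gamma\mathcal PV^*)+(1-w)V^*.
\]
Then $\val Q^*=V^*$, $\cT_wQ^*=Q^*$ and $|Q^*|\le2w/(1-\gamma)$. The policy $\mathcal K(Q^*)$ is optimal.

As in \cite{fan}, the replay buffer is modelled by independent samples from a fixed law: $s\sim\nu$, $(a,o)\sim\mu(\cdot\mid s)$ and $s'\sim\mathcal P(\cdot\mid z)$. The norm and inner product of $L^2=L^2(\nu\otimes\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum norm.

\section{The Algorithm}
We study the update of \cite{gautam} with one evaluation step per policy improvement, so that its evaluation and target networks coincide. Remark \ref{rem:gpi} treats more evaluation steps. We allow the target to be averaged at a rate $\tau$. The periodic copy used in \cite{gautam} is the case $\tau=1$, and Polyak averaging is the case $T=1$.

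\begin{algorithm}[H]
\caption{Deep SOR minimax Q-learning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w\ge1$, step size $\alpha\in(0,1]$, batch size $m$, period $T$, rate $\tau\in(0,1]$, $\theta_{\rm target}=\theta_0$
\FOR{$t=0,1,\dots$}
\STATE Draw transitions $(z_l,s_l')$, $l=1,\dots,m$, and let $V=\val q(\cdot\mid\theta_{\rm target})$
\STATE $y_l=w(\mathrm R(z_l)+\gamma V(s_l'))+(1-w)V(s_l)$
\STATE $\theta_{t+1}=\theta_t+\frac\alpha m\sum_l(y_l-q(z_l\mid\theta_t))\nabla q(z_l\mid\theta_t)$
\STATE If $T$ divides $t+1$, set $\theta_{\rm target}\leftarrow(1-\tau)\theta_{\rm target}+\tau\theta_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We subtract the initial output from the network, so that $q(\cdot\mid\theta_0)=0$. In the infinite-width limit with tangent kernel $k$ \cite{jacot}, the online network $q_t$ and the target network $Q_i$ start at zero and satisfy
\begin{equation}\label{rec}
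q_{t+1}=q_t+\frac\alpha m\sum_{l=1}^m\big(y_l-q_t(z_l)\big)k(z_l,\cdot),\qquad
Q_{i+1}=(1-\tau)Q_i+\tau q_{(i+1)T}.
\end{equation}
Here $y_l$ is computed with $V=\val Q_i$ during epoch $i$, that is, for $iT\le t<(i+1)T$. Our theorems concern \eqref{rec}, and Appendix \ref{app:width} transfers them to wide networks. We call $\Lambda=\alpha T/\tau$ the \emph{lag} of the target.

\section{Finite-Time Convergence Analysis}
We first state the assumptions and the theorem. The lemmas used in its proof are proved in the Appendix.

\begin{assumption}\label{as:mu}
There is $\mu_0\in(0,1/2]$ such that $\mu(a,o\mid s)\ge\mu_0$ for every available triple.
\end{assumption}
\begin{assumption}\label{as:P}
$\mathcal P(\cdot\mid z)=p\,\delta_s+(1-p)\widetilde{\mathcal P}(\cdot\mid z)$, where $p\in[0,1)$ and each probability measure $\widetilde{\mathcal P}(\cdot\mid z)$ has density at most $C$ with respect to $\nu$.
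\end{assumption}
\begin{assumption}\label{as:k}
$k(z,z)\le1$, and the reproducing kernel Hilbert space $\cH$ of $k$ is separable and dense in $L^2$.
\end{assumption}

Assumption \ref{as:P} with $p=0$ covers all games with bounded transition densities. The case $p>0$ adds the self-loops for which SOR was designed. Assumption \ref{as:k} is universal approximation, and it places no lower bound on the eigenvalues of the kernel. Put
\[
w^*=\frac1{1-\gamma p},\qquad \kappa=1-\frac w{w^*},\qquad N=\mu_0^{-1/2},\qquad \rho=\frac{\kappa+N|\kappa|}{2},\qquad D=w\gamma(1-p)\widetilde{\mathcal P}.
\]
The window \eqref{window} is the condition $\rho<1$, and
\begin{equation}\label{split}
\cT_wQ=w\mathrm R+\kappa\val Q+D\val Q .
\end{equation}
Let $\tau_0=1$ if $w\le w^*$, and $\tau_0=\min\{w^*/w,\ (1-\rho)/(2|\kappa|(N+1))\}$ otherwise. Finally, let
\[
\mathcal E(t)=\inf_{f\in\cH}\big\{\|f-Q^*\|^2+\|f\|_\cH^2/t\big\}.
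\]
This is the usual approximation error in supervised kernel regression of $Q^*$. It tends to zero by Assumption \ref{as:k}.

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{as:mu}--\ref{as:k} hold, and let $w\ge1$ satisfy \eqref{window}. There are a constant $\Gamma$, depending only on $(\gamma,p,w,\mu_0,C)$, and a finite $\Lambda_0$, depending only on $w$, the game, the sampling law and $k$, with the following property. If
\[
\tau\le\tau_0,\qquad \alpha T/\tau\ge\Lambda_0,\qquad \eta:=\alpha(1+\alpha T)/m\le1/\Gamma,
\]
then for every $K\ge1$,
\begin{equation}\label{main}
\frac1K\sum_{i<K}\E\|Q_i-Q^*\|^2\le\Gamma\Big(\mathcal E(\alpha TK)+\frac1{\tau K}+\eta\Big).
\end{equation}
Moreover, the value $V^{\pi_i}$ that $\pi_i=\mathcal K(Q_i)$ guarantees against every opponent satisfies
\begin{equation}\label{nash}
\|V^*-V^{\pi_i}\|\le\frac{2\sqrt{C/\mu_0}}{w(1-\gamma)}\,\|Q_i-Q^*\|.
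\end{equation}
\end{theorem}

\begin{proof}
Below, $c$ denotes constants that depend only on $(\gamma,p,w,\mu_0,C)$. Let $\Phi:\cH\to L^2$ be the inclusion, and let $L=\Phi\Phi^*$ be the integral operator of $k$. By Assumption \ref{as:k}, $L^2$ has an orthonormal basis of eigenvectors of $L$, with eigenvalues in $(0,1]$. Put
\[
M=(I-\alpha L)^T,\qquad v(x)=\val(Q^*+x)-V^*.
\]
Assumption \ref{as:mu} gives $\|\max_{a,o}|x|\|\le N\|x\|$. With \eqref{valprop} and Assumption \ref{as:P}, we obtain
\begin{equation}\label{lip}
\|v(x)-v(x')\|\le N\|x-x'\|,\qquad \|\widetilde{\mathcal P}f\|_\infty\le\sqrt C\,\|f\|.
\end{equation}

\emph{Step 1: error decomposition.} During epoch $i$,
\[
q_{t+1}=q_t+\alpha L(\cT_wQ_i-q_t)+\alpha\mathcal M_t,
\]
where $\mathcal M_t\in\cH$ is a martingale difference. Let $x_i=Q_i-Q^*$ and $\tilde x_i=q_{iT}-Q^*$. By \eqref{split},
\[
\tilde x_{i+1}=M\tilde x_i+(I-M)(\kappa+D)v(x_i)+\Xi_i,\qquad
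\Xi_i=\alpha\sum_{t=iT}^{(i+1)T-1}(I-\alpha L)^{(i+1)T-1-t}\mathcal M_t .
\]
Define the errors without feedback by $e_0=\tilde e_0=-Q^*$ and
\[
\tilde e_{i+1}=M\tilde e_i+\Xi_i,\qquad e_{i+1}=(1-\tau)e_i+\tau\tilde e_{i+1}.
\]
We work with sequences $f=(f_0,\dots,f_{K-1})$ in $L^2$, with inner product $\langle f,g\rangle_K=\sum_i\langle f_i,g_i\rangle$ and norm $\|\cdot\|_K$. Terms with index $-1$ are zero. For $r\in[0,1)$, define the commuting linear filters
\begin{gather*}
(\sB f)_i=f_{i-1},\qquad (\sF_rf)_i=r(\sF_rf)_{i-1}+(1-r)f_i,\\
(\sG f)_i=M(\sG f)_{i-1}+(I-M)f_i,\qquad \sA=\sB\sF_{1-\tau}.
\end{gather*}
Applying $v$ and $D$ term by term, we have
\begin{equation}\label{loop}
\tilde x=\tilde e+\sG\sB(\kappa+D)v(x),\qquad x=e+\sG\sA(\kappa+D)v(x).
\end{equation}

\begin{lemma}\label{lem:filter}
(a) $\|\sG f\|_K^2\le\langle\sG f,f\rangle_K$, and $\sG$, $I-\sG$, $\sF_r$ and $\sA$ have norm at most $1$.
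(b) $\|\sA-\frac12I\|\le\frac12+2\tau$.
(c) On sequences with values in the eigenspaces of $L$ with eigenvalue at least $\lambda$, the norm of $(I-\sG)\sA$ is at most $2/(\Lambda\lambda)$.
\end{lemma}

\emph{Step 2: the local term.} The window enters through the next lemma.

\begin{lemma}\label{lem:sector}
If state functions $u_i$ satisfy $\min_{a,o}g_i\le u_i\le\max_{a,o}g_i$, then $\kappa\langle g,\sA u\rangle_K\le\frac{1+\rho}2\|g\|_K^2$.
\end{lemma}

We compare $x$ with the sequence $b$ that exact regression would produce from the input $Dv(x)$:
\begin{equation}\label{ideal}
b=\sA\big(\kappa v(b)+Dv(x)\big).
\end{equation}
This defines $b$ recursively, since $(\sA f)_i$ involves only $f_0,\dots,f_{i-1}$. Let $d=x-b$ and $u=v(x)-v(b)$. By \eqref{loop},
\[
d=h+g,\qquad h=e-(I-\sG)b,\qquad g=\kappa\sG\sA u .
\]
Write $u=u'+u''$ with $u'=v(b+g)-v(b)$. By \eqref{valprop}, Lemma \ref{lem:sector} applies to $g$ and $u'$. By \eqref{lip}, $\|u''\|_K\le N\|h\|_K$. Lemma \ref{lem:filter}(a) now gives
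\[
\|g\|_K^2\le\kappa\langle g,\sA u\rangle_K\le\tfrac{1+\rho}2\|g\|_K^2+N|\kappa|\,\|g\|_K\|h\|_K .
\]
Since $\rho<1$, it follows that
\begin{equation}\label{dbound}
\|d\|_K\le c\|h\|_K\le c\big(\|e\|_K+\|(I-\sG)b\|_K\big).
\end{equation}

\emph{Step 3: the smoothing term.} The operator $D$ need not be small in $L^2$. We control it through discounting in the supremum norm and through compactness.

\begin{lemma}\label{lem:ideal}
$\|b\|_K\le c\|d\|_K$.
\end{lemma}
\begin{lemma}\label{lem:compact}
$\|(I-\sG)b\|_K\le\varepsilon(\Lambda)\|x\|_K$, where the function $\varepsilon$ depends only on $w$, the game, the sampling law and $k$, and $\varepsilon(\Lambda)\to0$ as $\Lambda\to\infty$.
\end{lemma}

These lemmas and \eqref{dbound} give $\|x\|_K\le c\|e\|_K+c\,\varepsilon(\Lambda)\|x\|_K$. Choose $\Lambda_0$ so that $c\,\varepsilon(\Lambda)\le1/2$ for all $\Lambda\ge\Lambda_0$. Then $\|x\|_K\le c\|e\|_K$ on every sample path. Summing the inequality $\|e_{i+1}\|^2\le(1-\tau)\|e_i\|^2+\tau\|\tilde e_{i+1}\|^2$ gives $\|e\|_K^2\le\|Q^*\|^2/\tau+\|\tilde e\|_K^2$. Also $\|\tilde x\|_K\le\|\tilde e\|_K+c\|x\|_K$ by \eqref{loop}. Hence
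\begin{equation}\label{Z}
Z:=\E\|x\|_K^2+\E\|\tilde x\|_K^2\le c\big(1/\tau+\E\|\tilde e\|_K^2\big).
\end{equation}
All these expectations are finite, since each $\|q_t\|_\cH$ has a deterministic bound.

\emph{Step 4: the noise.} Let $\delta_t=y-q_t(z)$ be the residual of one sample at step $t$. Then $\E\|\mathcal M_t\|_\cH^2\le\E\delta_t^2/m$. Let $\Delta_i$ be the maximum of $\E\delta_t^2$ over epoch $i$. In that epoch,
\[
\E\delta_t^2=\E\big(y-\cT_wQ_i(z)\big)^2+\E\|q_t-\cT_wQ_i\|^2 .
\]
The first term does not depend on $t$. By orthogonality of martingale differences, the second exceeds its value at $t=iT$ by at most $\alpha^2T\Delta_i/m\le\eta\Delta_i$. Thus $\Delta_i\le2\E\delta_{iT}^2$ when $\eta\le1/2$. The residual $\delta_{iT}$ differs from $w\gamma v(x_i)(s')+(1-w)v(x_i)(s)-\tilde x_i(z)$ by a term bounded by $c$, and the law of $s'$ is at most $C\nu$. Therefore
\[
\sum_{i<K}\Delta_i\le c(K+Z).
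\]
For $\lambda\in(0,1]$ we have $\lambda\sum_{l\ge1}(1-\alpha\lambda)^{2lT}\le1/(2\alpha T)$. Since $L=\Phi\Phi^*$, this implies
\begin{equation}\label{decay}
\sum_{l\ge1}\|M^lf\|^2\le\frac{\|f\|_\cH^2}{2\alpha T}\qquad(f\in\cH).
\end{equation}
Writing $Q^*=f+(Q^*-f)$ and optimizing over $f$, we get $\sum_{i<K}\|M^iQ^*\|^2\le\|Q^*\|^2+2K\mathcal E(\alpha TK)$. Using orthogonality again, and \eqref{decay} with $f=\mathcal M_t$,
\begin{align*}
\E\|\tilde e\|_K^2&\le\sum_{i<K}\|M^iQ^*\|^2+\alpha^2\Big(1+\frac1{\alpha T}\Big)\sum_{t<KT}\E\|\mathcal M_t\|_\cH^2\\
&\le c+2K\mathcal E(\alpha TK)+c\,\eta\,(K+Z).
\end{align*}
Insert this in \eqref{Z}. For $\Gamma$ large enough, the term in $\eta Z$ is absorbed by the left side, and \eqref{main} follows. The bound \eqref{nash} is proved in Appendix \ref{app:nash}.
\end{proof}

\begin{remark}
The parameters $\alpha$, $T$ and $\tau$ can be fixed independently of the accuracy, and the error then vanishes as $K,m\to\infty$. If $Q^*\in\cH$, then $\mathcal E(t)\le\|Q^*\|_\cH^2/t$, so $O(\epsilon^{-2})$ samples give mean squared error $\epsilon$. The regularity of the other Bellman backups affects only $\Lambda_0$.
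\end{remark}
\begin{remark}\label{rem:explicit}
In general, $\Lambda_0$ comes from a compactness argument. If $w=w^*$ and $\|Df\|_\cH\le B\|f\|$ for all state functions $f$, then one can take $\Lambda_0=cB^2$ (Appendix \ref{app:compact}).
\end{remark}
\begin{remark}\label{rem:gpi}
For $w=w^*$ and $\tau=1$, Theorem \ref{thm:conv} also holds for the three-network update of \cite{gautam} with any number $n$ of evaluation steps. The constants then depend on $n$ as well (Appendix \ref{app:gpi}).
\end{remark}

\section{Divergence Outside the Window}
The network in \cite{gautam} takes the state as input and has one output for each action pair. We use the same layout, with a scalar state, two actions and an opponent who has a single action. The tangent kernel then has the form $k((s,a),(s',a'))=k_0(s,s')\mathbf 1\{a=a'\}$ \cite{jacot}.

\begin{assumption}\label{as:smooth}
$k_0(s,s)\le1$ on $[0,1]$, the reproducing kernel Hilbert space of $k_0$ is dense in $C[0,1]$, and the map $\psi(s)=k_0(s,\cdot)$ into that space is continuously differentiable.
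\end{assumption}
This holds, after normalization, for $\tanh$ networks of every depth (Appendix \ref{app:width}).

\begin{theorem}\label{thm:div}
Let Assumption \ref{as:smooth} hold and let $\mu_0\in(0,1/2]$. There are a countable set $\mathcal S\subset[0,1]$, action sets $\mathcal A(s)\subseteq\{1,2\}$, a reward and a sampling law $(\nu,\mu)$ with the following property. For all $\gamma$ and $p$, the game with transitions $\mathcal P(\cdot\mid s,a)=p\,\delta_s+(1-p)\nu$ satisfies Assumptions \ref{as:mu}--\ref{as:k} with $C=1$. If $w\ge1$ and
\[
\frac{|w-w^*|}{w+w^*}>\sqrt{\mu_0},
\]
then for all $\alpha,\tau\in(0,1]$ and all integers $T,m\ge1$,
\[
\sup_K\ \frac1K\sum_{i<K}\E\|Q_i\|=\infty .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the game.} There is one root state, with a single action and zero reward. The other states form clusters $j=1,2,\dots$, which accumulate at a point $s_0$. Let $\sigma_j=(-1)^j$. Choose $\ell_j\notin\{-1,0,1\}$ within $1/j$ of $1+\sigma_jN$. Cluster $j$ consists of the four states $s_0+h_j(N+1+\xi)$ listed below.
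\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\xi$ & Available actions & Sampling probabilities & Reward & Mass under $\nu$\\ \hline
$0$ & $1$ & $1$ & $0$ & $j\nu_j$\\
$1$ & $1,\ 2$ & $1-\mu_0,\ \mu_0$ & $\sigma_j$ & $\nu_j$\\
$\ell_j$ & $1,\ 2$ & $\mu_0,\ 1-\mu_0$ & $\sigma_j$ & $\nu_j$\\
$\ell_j+1$ & $2$ & $1$ & $0$ & $j\nu_j$\\ \hline
\end{tabular}
\end{center}
We call the first and last of these states anchors. The root receives the remaining mass. Let $W_j\subset L^2$ consist of the functions that vanish on all later clusters and are, for each action, affine in $\xi$ on cluster $j$. Let $\Pi_j$ be the orthogonal projection onto $W_j$.

\begin{lemma}\label{lem:flat}
One can choose $s_0$, $h_j>0$, $\nu_j\to0$ and $\zeta_j\in(0,\nu_j^2]$, depending only on $k_0$ and $\mu_0$, so that all the states are distinct and the following holds. For all $\alpha$ and $T$, the operator $G=I-(I-\alpha L)^T$ satisfies
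\[
\|G(G+\zeta_j)^{-1}-\Pi_j\|\le\big(\sqrt{\alpha T}+\alpha^{-1/2}+1\big)\nu_j .
\]
\end{lemma}
Assumptions \ref{as:mu} and \ref{as:P} hold by construction. Assumption \ref{as:k} holds because continuous functions are dense in $L^2$.

\emph{Step 2: averaging the iterates.} The hypothesis on $w$ says that $\rho>1$. Suppose that the supremum in the theorem is a finite number $B$. For $\zeta=\zeta_j$, let $\omega_i=\zeta(1+\zeta)^{-i-1}$, and define
\[
\hat q=\sum_{i\ge0}\omega_i\E q_{iT},\qquad \hat Q=\sum_{i\ge0}\omega_i\E Q_i,\qquad \hat V=\sum_{i\ge0}\omega_i\E\max_aQ_i(\cdot,a).
\]
The weights decrease and sum to one, so they are a mixture of uniform distributions on initial segments. Hence $\sum_i\omega_i\E\|Q_i\|\le B$ and $\|\hat V\|\le NB$. The series for $\hat q$ also converges, since $\tau q_{(i+1)T}=Q_{i+1}-(1-\tau)Q_i$. By convexity,
\begin{equation}\label{jensen}
\hat V(s)\ge\max_a\hat Q(s,a),\quad\text{with equality at the anchors.}
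\end{equation}
The average of $\E\cT_wQ_i$ with the same weights is
\[
Y=w\mathrm R+\kappa\hat V+(1-\kappa)c_j,\qquad c_j=\frac{w\gamma(1-p)}{1-\kappa}\int\hat V\,d\nu .
\]
Both $c_j$ and $\|Y\|$ are bounded uniformly in $j$. Averaging the identity $\E q_{(i+1)T}=(I-G)\E q_{iT}+G\,\E\cT_wQ_i$ and the target update gives
\[
\hat q=G(G+\zeta)^{-1}Y,\qquad \hat Q=\frac{\tau(1+\zeta)}{\tau+\zeta}\,\hat q .
\]
Lemma \ref{lem:flat} yields $\|\hat Q-\Pi_jY\|=O(\nu_j)$. Each state-action pair in cluster $j$ has mass at least $\mu_0\nu_j$, so $\hat Q-\Pi_jY=O(\sqrt{\nu_j})$ at each of these pairs.

Put $U=\hat V-c_j$. Affine fits preserve constants, so we have shown the following. On cluster $j$ and for each action, $\hat Q-c_j$ is within $o(1)$ of the weighted least-squares affine fit to $w\mathrm R+\kappa U$.

\emph{Step 3: the limiting equations have no solution.} Let $\sigma$ be the sign of $\kappa$, and put $\beta=\sigma\sqrt{\mu_0}$ and $\ell=1+1/\beta$. Note that $\kappa\ell/2=\rho$. Let $X_j$ be one plus the maximum of $|U|$ on cluster $j$. Pass to a subsequence with $\sigma_j=\sigma$ along which $w/X_j$ tends to some $\chi\ge0$ and the four values of $U/X_j$ converge. These five limits are not all zero.

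As $j\to\infty$, the relative weight of each anchor tends to infinity. The affine fit for each action, viewed as a $3\times3$ matrix, therefore converges to the least-squares fit constrained to be exact at that action's anchor. By \eqref{jensen}, the limit of $U/X_j$ at an anchor equals $\kappa$ times itself. It is thus zero.

Let $u$ and $u'$ be the limits at $\xi=1$ and $\xi=\ell$. The limiting fits are $\vartheta_1\xi$ for action 1 and $\vartheta_2(\ell+1-\xi)$ for action 2. Since
\[
1-\mu_0=(1-\beta)(1+\beta),\qquad \mu_0\ell=\beta(1+\beta),\qquad 1-\mu_0+\mu_0\ell^2=2(1+\beta),
\]
the normal equations and \eqref{jensen} become
\begin{align*}
2\vartheta_1&=\sigma\chi+\kappa\big((1-\beta)u+\beta u'\big), & u&\ge\max\{\vartheta_1,\ell\vartheta_2\},\\
2\vartheta_2&=\sigma\chi+\kappa\big((1-\beta)u'+\beta u\big), & u'&\ge\max\{\vartheta_2,\ell\vartheta_1\}.
\end{align*}
For $t=\sigma(\vartheta_1+\vartheta_2)$, adding the two lines gives
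\[
t=\chi+\tfrac{|\kappa|}2(u+u')\ge\chi+\max\{\kappa t/2,\ \rho t\}.
\]
Because $\kappa/2<1<\rho$, this forces $t=\chi=0$ and $u+u'=0$. The inequalities $u\ge\vartheta_1$ and $u'\ge\vartheta_2$ must then be equalities. The first normal equation becomes $2u=\kappa(1-2\beta)u$. For either sign of $\kappa$ we have $\kappa(1-2\beta)<1$, so $u=u'=0$. All five limits vanish, which is a contradiction.
\end{proof}

\begin{remark}
In this game the actions do not affect the transitions, and $\nu$ is stationary under every policy. Take $\gamma=0.95$, $p=1/2$ and $\mu_0=1/25$, so that $w^*=40/21$. Ordinary deep Q-learning diverges for every choice of $(\alpha,T,\tau,m)$. On the same game, with the same network and sampling law, Theorem \ref{thm:conv} applies to every $w\in(80/63,\,20/7)$, which is about $(1.27,\,2.86)$. Divergence returns above $20/7$.
\end{remark}

\section{Conclusions}
We determined, up to its two endpoints, the set of relaxation parameters for which infinitely wide SOR minimax Q-learning can be stabilized on all games satisfying our assumptions. Target networks and over-relaxation control different terms of the Bellman operator, and a slow target does not make up for a poor choice of $w$.

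The threshold is a worst-case one, and particular games may tolerate more. Our analysis concerns the tangent-kernel regime and a fixed sampling law, and it gives no explicit width. Theorem \ref{thm:conv} needs no smoothness of the kernel, whereas Theorem \ref{thm:div} does and so excludes the ReLU tangent kernel. Adaptive exploration, feature learning and the exact window for $n>1$ evaluation steps remain open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:filter}}
If $g=\sF_rf$, then
\begin{equation}\label{filterid}
f-g=\frac r{1-r}(I-\sB)g .
\end{equation}
Since $\|\sB\|\le1$, we get $\langle g,f-g\rangle_K\ge0$. Equivalently, $\|\sF_r-\frac12I\|\le\frac12$. On the eigenspace of $L$ with eigenvalue $\lambda$, the filter $\sG$ equals $\sF_r$ with $r=(1-\alpha\lambda)^T$. This proves (a).

The definition of $\sF_{1-\tau}$ gives $\sF_{1-\tau}-\sA=\tau(I-\sA)$, whose norm is at most $2\tau$. This proves (b). It also shows that $(I-\sB)\sA=\sB(\sF_{1-\tau}-\sA)$ has norm at most $2\tau$. Part (c) follows from \eqref{filterid} and $r/(1-r)\le1/(\alpha T\lambda)$. \hfill$\Box$

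\subsection{Proof of Lemma \ref{lem:sector}}
Let $\bar g_i(s)$ be the mean of $g_i(s,\cdot)$ under $\mu(\cdot\mid s)$. The difference $g_i(s,a,o)-\bar g_i(s)$ is the covariance of $g_i(s,\cdot)$ with $\mathbf 1_{(a,o)}/\mu(a,o\mid s)$. The latter function has variance at most $N^2-1$. Since $u_i(s)$ is a convex combination of the entries of $g_i(s,\cdot)$, the Cauchy--Schwarz inequality gives
\[
\|u-\bar g\|_K^2\le(N^2-1)\big(\|g\|_K^2-\|\bar g\|_K^2\big).
\]
Put $S=\|\bar g\|_K\|u\|_K$ and $J=\langle\bar g,u\rangle_K$, so that $|J|\le S$. Rearranging,
\[
(N^2-1)\|g\|_K^2\ge N^2\|\bar g\|_K^2+\|u\|_K^2-2J\ge2(NS-J).
\]
The quantity $NS-J$ is at least $(N-1)S$ and at least $\frac{N+1}2(S-J)$. Therefore
\[
S\le\tfrac{N+1}2\|g\|_K^2,\qquad S-J\le(N-1)\|g\|_K^2 .
\]
As $\sA u$ depends only on the state, $\langle g,\sA u\rangle_K=\langle\bar g,\sA u\rangle_K$. If $\kappa\ge0$, then $\kappa\langle\bar g,\sA u\rangle_K\le\kappa S\le\rho\|g\|_K^2$. If $\kappa<0$, Lemma \ref{lem:filter}(b) and $\tau\le\tau_0$ give
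\[
\kappa\langle\bar g,\sA u\rangle_K\le|\kappa|\Big(\frac{S-J}2+2\tau S\Big)\le\big(\rho+|\kappa|(N+1)\tau\big)\|g\|_K^2\le\frac{1+\rho}2\|g\|_K^2 .
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:ideal}}
Let $U=\sA v(b)$ and $F=D\sA v(x)=DU+D\sA u$. By \eqref{ideal}, $b=\kappa U+F$. By \eqref{valprop}, $v(b)=\kappa U+v(F)$. Hence $U_0=0$ and
\begin{equation}\label{Urec}
U_{i+1}=\big(1-\tau(1-\kappa)\big)U_i+\tau v(F_i).
\end{equation}
The first coefficient is nonnegative, because $\tau\le\tau_0\le w^*/w$. We have $\|DU_i\|_\infty\le w\gamma(1-p)\|U_i\|_\infty$ and $1-\kappa-w\gamma(1-p)=w(1-\gamma)$. So, by \eqref{lip},
\[
\|U_{i+1}\|_\infty\le\big(1-\tau w(1-\gamma)\big)\|U_i\|_\infty+\tau w\sqrt C\,\|(\sA u)_i\| .
\]
Young's convolution inequality gives $\|U\|_K\le\sqrt C\,\|u\|_K/(1-\gamma)$. The lemma follows from $b=\kappa U+DU+D\sA u$ and $\|u\|_K\le N\|d\|_K$. \hfill$\Box$

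\subsection{Proof of Lemma \ref{lem:compact}}\label{app:compact}
Let $\mathcal C_1=\{Df:\|f\|\le1\}$ and $\mathcal C=\mathcal C_1\cup\{v(t\varphi)/t:\varphi\in\mathcal C_1,\ t>0\}$. We first show that $\mathcal C$ is totally bounded in $L^2$.

The set $\mathcal C_1$ is totally bounded because $D$ is Hilbert--Schmidt. The maps $\varphi\mapsto v(t\varphi)/t$ are $N$-Lipschitz for every $t$. It thus suffices to treat the curve $t\mapsto v(t\varphi)/t$ for one fixed $\varphi$. At each state this curve is continuous in $t$, is bounded by $\max_{a,o}|\varphi|$, and tends to $\val\varphi$ as $t\to\infty$. It also has a limit as $t\downarrow0$, because the value of a matrix game has one-sided derivatives in every direction \cite{mills}. By dominated convergence, the curve extends to a continuous map from $[0,\infty]$ into $L^2$. Its image is therefore totally bounded.

Let $E_\lambda$ be the projection onto the eigenspaces of $L$ with eigenvalue below $\lambda$. Since $L$ is injective, $E_\lambda\to0$ strongly as $\lambda\downarrow0$. By total boundedness, $\epsilon_0(\lambda):=\sup_{\varphi\in\mathcal C}\|E_\lambda\varphi\|\to0$. Suppose that $f_i\in t_i\mathcal C$ with $t_i\ge0$. Split $f=E_\lambda f+(I-E_\lambda)f$ and apply parts (a) and (c) of Lemma \ref{lem:filter}. This gives
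\begin{equation}\label{tame}
\|(I-\sG)\sA f\|_K\le\epsilon_1(\Lambda)\Big(\sum_it_i^2\Big)^{1/2},\qquad
\epsilon_1(\Lambda)=\inf_{\lambda>0}\Big\{\epsilon_0(\lambda)+\frac c{\Lambda\lambda}\Big\},
\end{equation}
and $\epsilon_1(\Lambda)\to0$ as $\Lambda\to\infty$.

By \eqref{Urec}, $U=(1-\kappa)^{-1}\sB\sF_rv(F)$ with $r=1-\tau(1-\kappa)$. Substituting $v(b)=\kappa U+v(F)$ in \eqref{ideal}, we obtain
\[
(I-\sG)b=\Big(\kappa I+\frac{\kappa^2}{1-\kappa}\sB\sF_r\Big)(I-\sG)\sA\,v(F)+(I-\sG)\sA\,Dv(x).
\]
Apply \eqref{tame} to $v(F)$ with $t_i=\|(\sA v(x))_i\|$, and to $Dv(x)$ with $t_i=\|v(x_i)\|$. In both cases $(\sum_it_i^2)^{1/2}\le N\|x\|_K$. The lemma follows with $\varepsilon=c\,\epsilon_1$.

If $\kappa=0$, only $\mathcal C_1$ is needed. Under the hypothesis of Remark \ref{rem:explicit}, we then have $\epsilon_0(\lambda)\le B\sqrt\lambda$. Taking $\lambda$ to be a small multiple of $B^{-2}$ proves that remark. \hfill$\Box$

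\subsection{Proof of the bound \eqref{nash}}\label{app:nash}
Write $\pi=\pi_i$ and $f=\max_{a,o}|Q_i-Q^*|$. Then $\min_o\sum_a\pi(a)Q^*(s,a,o)\ge V^*(s)-2f(s)$. By the definition of $Q^*$,
\[
\min_o\sum_a\pi(a)(\mathrm R+\gamma\mathcal PV^*)(s,a,o)\ge V^*(s)-2f(s)/w .
\]
Subtract the Bellman equation of $V^\pi$. For $g=V^*-V^\pi\ge0$, we obtain
\[
g\le(2w^*/w)f+\gamma'\max_{a,o}\widetilde{\mathcal P}g,\qquad \gamma'=w^*\gamma(1-p)=1-w^*(1-\gamma).
\]
Applying $\widetilde{\mathcal P}$ and \eqref{lip} gives $(1-\gamma')\|\widetilde{\mathcal P}g\|_\infty\le(2w^*/w)\sqrt C\|f\|$. Since $C\ge1$, it follows that $\|g\|\le(2w^*/w)\sqrt C\|f\|/(1-\gamma')$. Finally, $\|f\|\le N\|Q_i-Q^*\|$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:flat}}
By Assumption \ref{as:smooth}, the vectors $\psi(s)$ are linearly independent. So $\psi/\|\psi\|$ is not constant, and some $s_0\in(0,1)$ has $\psi'(s_0)\notin\mathbb R\psi(s_0)$. The vector $\psi'(s_0)$ has at most one representation as a finite combination of the $\psi(s)$. If there is one, it uses a point other than $s_0$. Choose $[s_0,s_1]\subset[0,1]$, with $s_1>s_0$, to exclude that point. Then $\psi'(s_0)$ and the vectors $\psi(s)$, $s\in[s_0,s_1]$, are linearly independent. Place the root at $s_1$.

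Suppose that the clusters before $j$ have been chosen. Choose $\nu_j$ so that the total mass of cluster $j$ is at most $2^{-j-1}$, and at most $2^{-j}\nu_i^2\zeta_i/4$ for every $i<j$. In particular, the root will have mass at least $1/2$.

Define $\Phi_j:\cH\to W_j$ as follows. On the root and the earlier clusters, $\Phi_jf=f$. On cluster $j$,
\[
\Phi_jf(s,a)=f(s_0,a)+(s-s_0)\,\partial_sf(s_0,a).
\]
On later clusters, $\Phi_jf=0$. To solve $\Phi_jf=y$ for $y\in W_j$, it suffices to prescribe the values of $f$ at the earlier states and at $s_0$, and its derivatives at $s_0$. These finitely many functionals are linearly independent and do not depend on $h_j$. The prescribed values are $O(\|y\|)$ and the derivatives are $O(\|y\|/h_j)$, with constants determined by the choices already made. Hence there is $B_j\ge1$, independent of $h_j\le1$ and of later choices, such that a solution exists with $\|f\|_\cH\le B_j\|y\|/h_j$.

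Put $\sqrt{\zeta_j}=\nu_jh_j/B_j$. Choose $h_j\le1$ so small that cluster $j$ lies between $s_0$ and all earlier states, and that
\[
\|\psi(s)-\psi(s_0)-(s-s_0)\psi'(s_0)\|\le\nu_j\sqrt{\zeta_j}/2
\]
on cluster $j$. This is possible because the left side is $o(h_j)$. The later clusters have total mass at most $\nu_j^2\zeta_j/4$, and $|f|\le\|f\|_\cH$. In the completed construction we therefore have $\|\Phi-\Phi_j\|\le\nu_j\sqrt{\zeta_j}$.

Write $G(G+\zeta_j)^{-1}=\varphi(L)$. Since $\alpha\lambda\le1-(1-\alpha\lambda)^T\le\alpha T\lambda$,
\[
0\le\varphi\le1,\qquad \varphi(\lambda)^2\le\alpha T\lambda/\zeta_j,\qquad \lambda(1-\varphi(\lambda))^2\le\zeta_j/\alpha .
\]
If $y\perp W_j$, then $\Phi^*y=(\Phi-\Phi_j)^*y$, and so
\[
\|\varphi(L)y\|\le\sqrt{\alpha T/\zeta_j}\,\|\Phi^*y\|_\cH\le\sqrt{\alpha T}\,\nu_j\|y\| .
\]
If $y\in W_j$, write $y=\Phi_jf$ with $\|f\|_\cH\le\nu_j\|y\|/\sqrt{\zeta_j}$. Then
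\[
\|y-\varphi(L)y\|\le\|(I-\varphi(L))\Phi f\|+\|(\Phi-\Phi_j)f\|\le(\alpha^{-1/2}+1)\,\nu_j\|y\| .
\]
Adding the two bounds proves the lemma. \hfill$\Box$

\subsection{Proof of Remark \ref{rem:gpi}}\label{app:gpi}
In the three-network update, epoch $i$ replaces $\val Q_i$ by $V_i=\min_o\sum_a\varpi_i(a)Q_i(\cdot,a,o)$. Here $\varpi_i=\mathcal K(Q_{i'})$ and $i'=n\lfloor i/n\rfloor$. Put $u_i=V_i-V^*$. Then $|u_i|\le\max_{a,o}|x_i|+2\max_{a,o}|x_{i'}|$, so $\|u\|_K\le c\|x\|_K$.

Since $\kappa=0$ and $\tau=1$, we have $\sA=\sB$ and $x=e+\sG b$ with $b=\sB Du$. By \eqref{tame}, $d=x-b$ satisfies $\|d\|_K\le\|e\|_K+c\,\epsilon_1(\Lambda)\|x\|_K$. It remains to prove that $\|b\|_K\le c\|d\|_K$. Steps 3 and 4 of the proof of Theorem \ref{thm:conv} then apply with $u$ in place of $v(x)$.

Let $\cT^\varpi Q=w\mathrm R+D\min_o\sum_a\varpi(a)Q(\cdot,a,o)$. This operator and $\cT_w$ are monotone, and they multiply added constants by $\gamma'=1-w^*(1-\gamma)<1$. Also $\cT^\varpi Q\le\cT_wQ$, with equality for $\varpi=\mathcal K(Q)$. Put $Y_i=Q^*+b_i$, so that $Y_0=Q^*$ and $Y_{i+1}=\cT^{\varpi_i}Q_i$. By \eqref{lip}, replacing $Q_i$ by $Y_i$ changes the output of any of these operators by at most $r_i=c\|d_i\|$ in the supremum norm.

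Let $l_i=\|(Y_i-Y_{i+1})^+\|_\infty$. Then $l_0\le r_0$. For $i\ge1$, the policy $\varpi_i$ either equals $\varpi_{i-1}$ or is greedy for $Q_i$, so $Y_{i+1}\ge\cT^{\varpi_{i-1}}Q_i$. Consequently,
\begin{align*}
l_i&\le\gamma'l_{i-1}+r_{i-1}+r_i, & \|b_{i+1}^+\|_\infty&\le\gamma'\|b_i^+\|_\infty+r_i,\\
\|b_{i+1}^-\|_\infty&\le\|b_i^-\|_\infty+l_i, & \|b_{i+1}^-\|_\infty&\le\gamma'\|b_i^-\|_\infty+r_i\quad\text{if $n$ divides $i$.}
\end{align*}
Each of the three sequences contracts by $\gamma'$ at least once in every $n$ steps. Young's inequality gives $\|b\|_K\le c\|d\|_K$. \hfill$\Box$

\subsection{Wide networks}\label{app:width}
Consider fully connected $\tanh$ networks of fixed depth in the tangent-kernel parameterization, with Gaussian initialization and a constant appended to the input. As the width grows, the following limits hold in probability for all fixed $z$, $z'$ and $B$:
\[
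\langle\nabla q(z\mid\theta_0),\nabla q(z'\mid\theta_0)\rangle\to k(z,z'),\qquad
\sup_{\|\theta-\theta_0\|_2\le B}\|\nabla q(z\mid\theta)-\nabla q(z\mid\theta_0)\|_2\to0 .
\]
The first is proved in \cite{jacot,yang}, and the second follows from the Hessian bound of \cite{liu}. The transfer argument below applies to any architecture with these two properties.

Fix the samples, and write the solution of \eqref{rec} as $q_t=\sum_lc_{t,l}k(z_l,\cdot)$, where the sum is over the samples seen so far. We claim that
\[
\theta_t-\theta_0=\sum_lc_{t,l}\nabla q(z_l\mid\theta_0)+o_P(1)
\]
in Euclidean norm, and likewise for $\theta_{\rm target}$ and $Q_i$. Suppose that this holds at time $t$. The displacements are then bounded in probability, so the two limits give $q(z\mid\theta_t)\to q_t(z)$ and $q(z\mid\theta_{\rm target})\to Q_i(z)$. Since $\val$ is continuous, the residuals converge, and the claim holds at time $t+1$.

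Thus the outputs of Algorithm \ref{alg} converge in probability to those of \eqref{rec} at every fixed time and input. Clip the outputs to $\pm2w/(1-\gamma)$ for evaluation only. By bounded convergence, for each $K$ the upper limit of the averaged squared error, as the width grows, satisfies \eqref{main}. In the setting of Theorem \ref{thm:div}, Fatou's lemma applies instead. For every $B$, it gives an epoch at which the expected norm of the target network exceeds $B$ for all large widths.

Finally, we check Assumption \ref{as:smooth}. The kernel $k_0$ is smooth, being built by finitely many sums, products and Gaussian expectations of smooth functions with bounded derivatives. It dominates the kernel $\E[\tanh f(s)\tanh f(s')]$, where $f$ is a limiting preactivation of the last hidden layer. We show by induction on the layer that the space of this kernel is dense in $C[0,1]$. A signed measure that annihilates the space also annihilates $\tanh f$ for every $f$ in the support of the Gaussian law. In the first layer this support consists of all affine functions, and the measure vanishes by \cite{cybenko}. In later layers the support is all of $C[0,1]$ by the induction hypothesis, and again the measure vanishes. The same argument on a compact subset of a Euclidean space gives Assumption \ref{as:k}.

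\end{document}
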